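# Deterministic Policy Gradients With the Wrong Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the closed form of the deterministic policy gradient in the setting of Cai, Pan and Tang, where each transition either follows a deterministic map or is drawn from a smooth density. The closed form holds below a threshold on the discount factor, and above it the gradient may fail to exist. We ask whether the closed form stays correct when the gradient does exist.

We first give an analytic example whose return has derivative 2 while the closed form equals −2. We then show that, under mild conditions, such failures are rare in dimension one. They occur only at isolated discount factors, and for a constant mixing probability only at one value, fixed by the topological degree of the dynamics.

Our main result is that in dimension two the threshold cannot be improved at all. We construct a single smooth MDP with any prescribed smooth return in which, for every policy parameter and every discount factor above the threshold, the closed form has a bounded integrand and equals minus the true gradient.

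## 1 Introduction

The deterministic policy gradient (DPG) theorem [1] writes the gradient of the return as an average of action gradients of the critic, and it underlies algorithms such as DDPG [2]. Its original proof needs a smooth transition density. Cai, Pan and Tang [3] extend it to transitions that are deterministic with probability $f(s,a)$. Their theorem covers discount factors $\gamma<1/(nc\max f)$, where $n$ is the state dimension and $c$ bounds the entries of the closed-loop Jacobian.

For larger discount factors, value functions and returns can be non-differentiable [5, 6]. This suggests that existence is the only obstacle, and the abstract of [3] describes the closed form as available whenever the gradient exists. We therefore ask:

*If the return is smooth, and the exact critic has a bounded gradient at almost every visited state, must the closed form equal the policy gradient?*

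The answer is no. Our contributions are as follows.

- In dimension one, with full initial support and nondegenerate dynamics, the closed form is correct outside a discrete set of discount factors (Theorem 1). Exceptions do occur (Example 2.1 and Proposition 1).
- In dimension two, it can have the wrong sign at every discount factor above the threshold (Theorem 2). With more state variables it can be any smooth vector field, unrelated to the return (Corollary 1).
- An interval of failures is possible in dimension two under all the other hypotheses of Theorem 1 (Theorem 3).

## 2 Preliminaries

The state space $\mathcal S$ is a product of $n$ factors, each a compact interval or the circle $\mathbb T=\mathbb R/\mathbb Z$. The next state is $T(s,a)$ with probability $f(s,a)$, and otherwise has density $p(\cdot|s,a)$. The initial density is $p_0$, the reward is $r$, the policy is $\mu_\theta$, and $0<\gamma<1$. All MDPs are *smooth*, meaning that $T,f,p,p_0,r,\mu$ are $C^\infty$ in all arguments.

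Let $V^\theta$ be the value function, $J(\theta)=\int p_0V^\theta$ the return, and $\rho^\theta=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t)$ the discounted state distribution. The critic is

$$Q^\theta(s,a)=r(s,a)+\gamma f(s,a)V^\theta(T(s,a))+\gamma(1-f(s,a))\int p(s'|s,a)V^\theta(s')\,ds'. \tag{1}$$

Put $F_\theta(s)=T(s,\mu_\theta(s))$ and $f_\theta(s)=f(s,\mu_\theta(s))$. The function $V^\theta$ is continuous, and (1) gives

$$V^\theta=U+\gamma f_\theta\cdot(V^\theta\circ F_\theta)\quad\text{with } U \text{ smooth}. \tag{2}$$

The *closed form* of [1, 3] is

$$G(\theta)=\int \nabla_\theta\mu_\theta(s)\,\nabla_aQ^\theta(s,a)\big|_{a=\mu_\theta(s)}\,\rho^\theta(ds). \tag{3}$$

We call the critic **regular** if $V^\theta$ is $C^1$ in a neighborhood of $\rho^\theta$-almost every state and $\nabla_sV^\theta$ is $\rho^\theta$-essentially bounded.

A regular critic makes the integrand of (3) well defined and bounded almost everywhere. Where $f_\theta>0$, this follows from (1), because $\rho^\theta$ dominates the image of $\gamma f_\theta\rho^\theta$ under $F_\theta$. Where $f_\theta=0$, continuity of $V^\theta$ suffices.

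Let $\bar f=\max_sf_\theta(s)$, and let $L$ be the largest absolute row sum of the Jacobians of $F_\theta$. We write

$$\kappa=\gamma\bar f,\qquad \gamma_*=1/(\bar fL).$$

Since $L\le nc$, part (a) of the next lemma contains the range of discount factors in [3]. The proof is in Appendix A.

**Lemma 1.** *The gradient $\nabla J(\theta)$ exists and equals $G(\theta)$ if either*

*(a) $\gamma<\gamma_*$, or*

*(b) $V^\theta$ is Lipschitz and $\det\nabla_sF_\theta\ne0$ Lebesgue-almost everywhere.*

### 2.1 Why is existence of the gradient not enough?

A continuous function can increase while its derivative vanishes almost everywhere. Smooth dynamics can produce such functions.

Let $d\ge2$ be an integer. A *staircase map of degree $d$* is a smooth odd function $\Phi:\mathbb R\to\mathbb R$ with $\Phi'>0$ and $\Phi(x+1)=\Phi(x)+d$, such that for some $\delta\in(0,\frac12)$,

$$\Phi(\delta)<\delta\qquad\text{and}\qquad \Phi'>d\ \text{ on }(\delta,1-\delta).$$

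**Lemma 2.** *For a staircase map, the functions $h_k=d^{-k}\Phi^k$ converge uniformly to a function $h$. The function $h(x)-x$ is odd and periodic, and $h$ is locally constant on an open set of full measure. For every $d\ge2$ and $\varepsilon>0$ there is a staircase map with $\Phi'\le d+\varepsilon$.*

*Proof.* The function $\phi(x)=\Phi(x)-dx$ is odd and periodic, and

$$h_{k+1}-h_k=d^{-k-1}\phi\circ\Phi^k. \tag{4}$$

This gives convergence, oddness and periodicity.

Let $I=(-\delta,\delta)$, so that $\Phi(\bar I)\subset I$. If $\Phi^k(x)\in j+I$ for an integer $j$, then $\Phi^{k+i}(x)\in d^ij+I$ for all $i$, and $h(x)=j/d^k$. Thus $h$ is locally constant outside the closed set $C\subset\mathbb T$ of points that never enter $I$ modulo 1. On $\mathbb T$, the map $\Phi$ is a $d$-fold covering and $\Phi^{-1}C=C$, so $\int_C\Phi'=d|C|$. Since $\Phi'>d$ on $C$, we get $|C|=0$.

For existence, put $\ell=d+\varepsilon$ and $\delta_0=\varepsilon/(2\ell-1)$, and take $\delta$ slightly above $\delta_0$. Let $\beta:\mathbb T\to[0,1]$ be smooth, even and supported in $I$, with integral $2\delta_0$. Define $\Phi(0)=0$ and $\Phi'=\ell-(\ell-\frac12)\beta$. The degree is $d$, and $\Phi(\delta)=\ell(\delta-\delta_0)+\delta_0/2<\delta$. ∎

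**Example 2.1.** Take $\mathcal S=\mathbb T$, uniform $p_0$, $f\equiv1$, $\gamma=\frac12$, $\mu_\theta\equiv\theta$, and

$$T(s,a)=2s-a-0.3\sin2\pi(s-a),\qquad r(s,a)=a+0.6\sin2\pi(s-a).$$

The variable $x=s-\theta$ follows $\Phi(x)=2x-0.3\sin2\pi x$, a staircase map with $\delta=\frac14$. The reward equals $\theta+4x-2\Phi(x)$, so its discounted sum telescopes:

$$V^\theta(s)=2\theta+4(x-h(x)),\qquad J(\theta)=2\theta.$$

The measure $\rho^\theta$ is absolutely continuous, so the critic is regular, with $\partial_sV^\theta=4$ almost everywhere. At almost every state,

$$\partial_aQ^\theta(s,a)\big|_{a=\theta}=(1-1.2\pi\cos2\pi x)+\tfrac12\cdot4\cdot(-1+0.6\pi\cos2\pi x)=-1.$$

Hence $J'(\theta)=2$ and $G(\theta)=-2$ for every $\theta$. Sampling the integrand gives the wrong answer with zero variance.

## 3 One-Dimensional State Transitions

In Example 2.1 the discount factor is the reciprocal of the degree of the dynamics. In dimension one a coincidence of this kind is necessary.

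**Theorem 1.** *Let $n=1$ and $p_0>0$, and fix $\theta$ such that $F_\theta'\neq0$ almost everywhere. There is a set $\mathcal E\subset(0,1)$, depending only on $F_\theta$ and $f_\theta$, with the following properties.*

1. *If $\gamma\notin\mathcal E$ and the critic is regular, then $\nabla J(\theta)$ exists and equals $G(\theta)$.*
2. *$\mathcal E$ has no accumulation point in $[0,1)$, and it is finite if $\bar f<1$.*
3. *Suppose that $f_\theta$ is constant. On an interval, $\mathcal E$ is empty. On the circle, every $\gamma\in\mathcal E$ satisfies $\gamma\bar f\deg F_\theta=1$.*

The proof, in Appendix B, shows that the singular part of the value function solves an eigenvalue problem that does not involve the reward.

### 3.1 From a singular value function to a wrong gradient

Our remaining examples share one construction. A *base system* is an uncontrolled smooth MDP $(F,\bar f,p,p_0,r_0)$ with constant mixing probability $\bar f$, whose first state coordinate is $x\in\mathbb T$. We require $p_0(s')$ and $p(s'|s)$ to be independent of the first coordinate of $s'$. Let $V_0$ and $\rho_0$ be its value function and discounted state distribution.

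Let $e$ be the unit vector along $x$. Given a smooth $R:\mathbb R^m\to\mathbb R$, take $\mu_\theta\equiv\theta$, $f\equiv\bar f$, and

$$\begin{aligned}T(s,a)&=F(s-R(a)e)+R(a)e,\\ p(\cdot|s,a)&=p(\cdot\,|\,s-R(a)e),\\ r(s,a)&=R(a)+r_0(s-R(a)e).\end{aligned} \tag{5}$$

**Lemma 3.** *In the MDP (5), $J=R/(1-\gamma)+\int p_0V_0$. If the base system has a regular critic, then so does (5) for every $\theta$, and*

$$G=(1-D)\nabla J,\qquad D=(1-\gamma)\int\nu\,\partial_xV_0,\qquad \nu=p_0+(\gamma-\kappa)\int p(\cdot|s)\,\rho_0(ds).$$

*If $p(\cdot|s)=p_0$ for all $s$, then $D=(1-\kappa)\int p_0\,\partial_xV_0$.*

The proof is in Appendix C. The lemma shows that the exceptional value in Theorem 1 occurs, and can be arbitrarily close to the threshold.

**Proposition 1.** *For every integer $d\ge2$, $\bar f\in(1/d,1]$ and $\varepsilon>0$, there is an MDP as in Theorem 1, with degree $d$, $f\equiv\bar f$ and $L\le d+\varepsilon$, such that at $\gamma=1/(\bar fd)$ the critic is regular and $G=-\nabla J\ne0$.*

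*Proof.* Use a staircase map with $\Phi'\le d+\varepsilon$, uniform densities, $R(a)=a$, and $r_0=-2\phi/(d-1)$. Here $\kappa=1/d$. By (4) and oddness, $V_0=2(x-h)/(1-\kappa)$, so $D=2$. ∎

## 4 Wrong Gradients With General State Transitions

Theorem 1 might suggest that a small change of the discount factor always repairs the closed form. One more state variable rules this out.

**Theorem 2 (Main theorem).** *Let $L\ge2$ be an integer, $\bar f\in(1/L,1]$ and $\gamma_*=1/(\bar fL)$. Let $R:\mathbb R^m\to\mathbb R$ be smooth and $\lambda:(\gamma_*,1)\to\mathbb R$ be continuous. There is a smooth MDP on $\mathbb T\times[0,1]$, independent of $\gamma$, with $f\equiv\bar f$, $\mu_\theta\equiv\theta$ and Jacobian bound $L$, such that for every $\theta$:*

1. *$J(\theta)=R(\theta)/(1-\gamma)$ for every $\gamma\in(0,1)$.*
2. *For every $\gamma\in(\gamma_*,1)$, the critic is regular and*
$$G(\theta)=\lambda(\gamma)\,\nabla J(\theta).$$

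With $\lambda\equiv-1$, the closed form is the gradient below $\gamma_*$ and its negative above $\gamma_*$. If also $R(a)=\cos a$ and $\gamma>\gamma_*$, the flow $\dot\theta=G(\theta)$ converges to a global minimizer of the return from every start other than a maximizer. Purely deterministic transitions are included by taking $\bar f=1$.

The result is also sharp in the normalization of [3]. Our Jacobians have rows $(L,0)$ and $(u,v)$ with $|u|+|v|\le2$. In the coordinates $(x+y,x-y)$ their entries are $(L\pm u\pm v)/2$, so $nc\le L+2$. Fix any $\gamma_*\in(0,1)$, put $\bar f=1/(L\gamma_*)$, and let $L$ grow. It follows that no factor $1+\varepsilon$ can be gained in the range $\gamma<1/(nc\max f)$, or in Condition A.1 of [3], which is $\max f\le1/(nc)$. This remains so if one assumes a smooth return and a regular critic.

The key step is the next lemma. Put $\xi(x)=\frac12+\frac14\cos2\pi x$. Fix an even smooth probability density $\beta_0$ supported in $[-1,1]$. For $t\ge2$, define a smoothed sawtooth $\sigma_t$ on $\mathbb T$ by

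$$\sigma_t(0)=0,\qquad \sigma_t'(x)=1-t^2\beta_0(t^2x)\quad(|x|\le\tfrac12).$$

It is odd, $|\sigma_t|\le1$, $\|\sigma_t\|_{C^k}=O(t^{2k})$, and $\sigma_t'=1$ outside $[-t^{-2},t^{-2}]$. Sums involving $\sigma_t$ run over $t\ge2$.

**Lemma 4.** *Let $1<Z\le L$, and let $g:(1,Z)\to\mathbb R$ be continuous. There are functions $b_t\in C_c^\infty((0,1))$ and an open set $O\subset\mathbb T$ of full measure such that:*

*(i) for each $k$, $\|b_t\|_{C^k}$ decays faster than every power of $t$;*

*(ii) for $x\in O$, all but finitely many $b_t$ vanish on a common neighborhood of $\xi(x)$;*

*(iii) for every $z\in(1,Z)$, the function*
$$W_z(x)=\sum_t(z/L)^t\,b_t(\xi(x))\,\sigma_t(L^tx)$$
*has a bounded derivative on $O$, and $\int_OW_z'=g(z)$.*

Every partial sum of $W_z'$ has mean zero, like the gain in a fair game. The construction resembles a doubling strategy. Each stage brings the derivative close to a target on half of the remaining points and then stops changing it there. Runge's theorem lets the same coefficients serve a whole interval of $z$ while decaying fast enough for a smooth reward. In the MDP, $x$ carries the expansion, and $y$ stores both the time and $\xi(x_0)$.

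Lemma 4 is proved in Appendix D. Theorem 2 and the following corollary are proved in Appendix E.

**Corollary 1.** *Let $L,\bar f,R$ be as in Theorem 2, and let $X$ be any smooth vector field on $\mathbb R^m$. There is a smooth MDP of dimension $2m$, with the same $L$ and $\bar f$, such that for all $\gamma\in(\gamma_*,1)$ the critic is regular, $J=R/(1-\gamma)$ and $G=X/(1-\gamma)$.*

### 4.1 Full support and nondegenerate dynamics

In Theorem 2 the initial density vanishes on part of the state space, and some Jacobians are singular. Neither feature explains the contrast with Theorem 1.

**Theorem 3.** *For every $\gamma_0\in(0,1)$ there is a smooth MDP on $\mathbb T\times[-1,1]$, with uniform $p_0$, $f\equiv\frac12$ and everywhere invertible Jacobians, such that for all $\gamma\in[\gamma_0,1)$ and $\theta\in\mathbb R$ the critic is regular and*

$$J'(\theta)=\frac1{1-\gamma},\qquad G(\theta)\le-\frac1{1-\gamma}.$$

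Here the gradient of the value function is bounded almost everywhere on the whole state space. The proof, in Appendix F, uses the stochastic transitions to delay rewards.

## 5 Related Work

The closest work is [3] and its sequel [4], which treats policies that visit finitely many states from each start. Our examples do not contradict their stated theorems. Wang, Herbert and Gao [5] and Harder and Peitz [6] study Hölder regularity and non-differentiability beyond the threshold. In our examples both sides of the DPG identity exist.

Suh et al. [7] show that pathwise gradients can be biased under discontinuous dynamics, and can appear biased in finite samples under stiff dynamics. Nota and Thomas [8] obtain harmful updates when the discount is dropped from the state distribution. Our data are smooth, our expectations are exact, and the discount is retained. We know of no earlier failure of (3) under these conditions.

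Several tools come from other areas. The limit in Lemma 2 is the classical semiconjugacy to a linear circle map, and the map in Example 2.1 is, up to a rotation, a double standard map [9]. The operator in Appendix B is in the spirit of weighted kneading theory [10]. The staged correction in Lemma 4 follows Lusin-type constructions of functions with prescribed derivatives [11]. Runge's theorem is used as in the theory of universal series [12].

## 6 Conclusion

Existence of the policy gradient and correctness of its closed form are separate questions. Under the hypotheses of Theorem 1, a regular critic gives the correct gradient except at isolated discount factors. In dimension two, the threshold $1/(\bar fL)$ is optimal even for smooth returns and regular critics.

Our examples are specially constructed and concern the exact critic. We make no claim about typical MDPs or learned critics. The Jacobian bound in Theorem 3 is large, and we leave open whether failure on all of $(\gamma_*,1)$ is possible with full support and nondegenerate dynamics.

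## Appendix A. Proof of Lemma 1

Telescoping $V^\theta$ along trajectories of $\mu_{\theta'}$ gives the performance difference identity [13]:

$$J(\theta')-J(\theta)=\int\big[Q^\theta(s,\mu_{\theta'}(s))-Q^\theta(s,\mu_\theta(s))\big]\rho^{\theta'}(ds). \tag{6}$$

(a) Iterating (2) gives

$$V^\theta=\sum_{t\ge0}\gamma^t\Big(\prod_{i<t}f_\theta\circ F_\theta^i\Big)\,U\circ F_\theta^t.$$

The $t$-th term has gradient $O\big((t+1)(\kappa\max(L,1))^t\big)$, so $V^\theta$ and $Q^\theta$ are $C^1$. The bracket in (6) therefore has a first-order expansion in $\theta'-\theta$, uniform in $s$, with a continuous coefficient. The transition kernel is weakly continuous in $(\theta,s)$, so $\rho^{\theta'}\to\rho^\theta$ weakly. This proves (a).

(b) Let $P_\theta$ be the transition kernel. We claim that for $q\in L^1$, the measure $qP_\theta$ has a density, and $qP_{\theta'}\to qP_\theta$ in total variation.

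This is clear for the stochastic part. For the deterministic part, change of variables proves it when $q$ is continuous and supported in a small ball on which $F_{\theta'}$ is a diffeomorphism for all $\theta'$ near $\theta$. Such functions span a dense subspace of $L^1$, and Markov kernels contract total variation. The claim follows. By induction on $t$ and summation, $\rho^\theta$ has a density and $\rho^{\theta'}\to\rho^\theta$ in total variation.

The bracket in (6) is uniformly $O(|\theta'-\theta|)$, so replacing $\rho^{\theta'}$ by $\rho^\theta$ costs $o(|\theta'-\theta|)$. Preimages of null sets under $F_\theta$ are null. By Rademacher's theorem, $V^\theta$ is therefore differentiable at $F_\theta(s)$ for almost every $s$. Dominated convergence finishes the proof. ∎

## Appendix B. Proof of Theorem 1

We drop $\theta$ from the notation. On the circle, lift all functions to $\mathbb R$. Let $\mathcal X$ be the Banach space of functions $H(x)=\omega x+H_0(x)$, with $H_0$ continuous and periodic, normed by $|\omega|+\|H_0\|_\infty$. On the interval, taken to be $[0,1]$, let $\mathcal X=C([0,1])$, with $\omega=0$ and $H_0=H$. Define

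$$KH(x)=f(x)H(F(x))-\int_0^xf'\cdot(H\circ F),$$

and let $\mathcal E$ be the set of $\gamma\in(0,1)$ for which $I-\gamma K$ has a nonzero kernel in $\mathcal X$.

**Part 2.** Integration by parts gives $K=K_1+K_2$, where

$$K_1H=f\cdot(H_0\circ F),\qquad K_2H(x)=\omega f(0)F(0)+\int_0^x\big(\omega fF'-f'\cdot(H_0\circ F)\big).$$

Both operators map $\mathcal X$ to itself. We have $\|K_1\|\le\bar f$, and $K_2$ is compact by Arzelà–Ascoli. After complexifying $\mathcal X$, for $|\gamma|<1/\bar f$,

$$I-\gamma K=(I-\gamma K_1)\big(I-\gamma(I-\gamma K_1)^{-1}K_2\big).$$

The analytic Fredholm theorem states that if $C(\gamma)$ is an analytic family of compact operators on a connected open set, and $I-C(\gamma)$ is invertible at one point, then it is invertible outside a set with no accumulation point in the domain. It applies to the second factor, which is the identity at $\gamma=0$. This proves part 2.

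**Part 3.** For constant $f$, a kernel element satisfies $H=\kappa H\circ F$. On the circle this gives $\omega=\kappa(\deg F)\omega$, so $\omega=0$ unless $\kappa\deg F=1$. If $\omega=0$, then $\|H\|_\infty\le\kappa\|H\|_\infty$, so $H=0$.

**Part 1.** Since $\rho\ge p_0>0$, the derivative $V'$ exists and is bounded Lebesgue-almost everywhere. Put $A(x)=\int_0^xV'$ and $H=V-A\in\mathcal X$. By (2),

$$H-\gamma KH=U-A+\gamma f\cdot(A\circ F)+\gamma\int_0^xf'\cdot(H\circ F).$$

The right side is locally Lipschitz. Preimages of null sets under $F$ are null, so its derivative is, almost everywhere,

$$U'-V'+\gamma f'\cdot(V\circ F)+\gamma fF'\cdot(V'\circ F).$$

Differentiating (2) shows that this is zero. Hence $H-\gamma KH$ is constant.

Since $(I-\gamma K)1=1-\gamma f(0)\neq0$, adding a suitable constant to $H$ gives a kernel element. For $\gamma\notin\mathcal E$, this forces $H$ to be constant. Thus $V$ is Lipschitz, and Lemma 1(b) applies. ∎

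## Appendix C. Proof of Lemma 3

Under $\mu_\theta$, the process $\tilde s_t=s_t-R(\theta)e$ has the law of the base system, because the densities are invariant under translation along $e$. Therefore $\rho^\theta$ is a translate of $\rho_0$, and

$$V^\theta(s)=\frac{R(\theta)}{1-\gamma}+V_0(\tilde s).$$

This gives the formula for $J$ and the statement on regularity.

With the smooth function $U_0=V_0-\kappa V_0\circ F$, equation (1) becomes

$$Q^\theta(s,a)=R(a)+\frac{\gamma R(\theta)}{1-\gamma}+U_0(s-R(a)e)+\kappa V_0\big(F(s-R(a)e)+(R(a)-R(\theta))e\big).$$

At $a=\theta$ and $\rho^\theta$-almost every $s$, the chain rule gives

$$\nabla_aQ^\theta=\big[1-\partial_xV_0(\tilde s)+\kappa(\partial_xV_0)(F(\tilde s))\big]\nabla R(\theta).$$

We have $\rho_0-\kappa F_*\rho_0=\nu$, where $F_*$ denotes the image measure. Integrating the bounded function above yields

$$G=\Big(\frac1{1-\gamma}-\int\nu\,\partial_xV_0\Big)\nabla R=(1-D)\nabla J.$$

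If $p(\cdot|s)=p_0$, then $\nu=\frac{1-\kappa}{1-\gamma}p_0$, which gives the last statement. ∎

## Appendix D. Proof of Lemma 4

Choose compact intervals $I_j$ increasing to $(1,Z)$. Call a subset of $\mathbb T$ *simple* if it is a finite union of open intervals and is symmetric under $x\mapsto-x$.

We work in stages, each defining finitely many $b_t$. Unused indices get $b_t=0$. Let $W^{(j)}_z$ be the sum of the terms defined through stage $j$. It is odd in $x$.

Start with $W^{(0)}=0$ and $\Omega_0=\mathbb T\setminus\{0,\frac12\}$. Stage $j$ uses functions $b_t$ supported in $\xi(\Omega_{j-1})$. It produces a simple set $O_j\subset\Omega_{j-1}$ of measure $2^{-j}$, and sets $\Omega_j=\Omega_{j-1}\setminus\overline{O_j}$, which also has measure $2^{-j}$. Its target is the continuous function

$$g_j(z)=2^{j-1}\Big(g(z)-\sum_{i<j}\int_{O_i}\partial_xW_z^{(i)}\Big). \tag{7}$$

We will arrange that $\|b_t\|_{C^j}\le t^{-j}$ for the indices of stage $j$, and that

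$$|\partial_xW_z^{(j)}(x)-g_j(z)|\le2^{-j}\qquad(z\in I_j,\ x\in O_j). \tag{8}$$

**Step 1: localization.** Put $\varepsilon=2^{-j}/3$ and $q(z,x)=g_j(z)-\partial_xW_z^{(j-1)}(x)$. This function is continuous, and even in $x$.

By uniform continuity, we can choose finitely many disjoint closed intervals $B_i\subset\xi(\Omega_{j-1})$ with two properties. The sets $A_i=\xi^{-1}(B_i)$ cover at least three quarters of $\Omega_{j-1}$ in measure. For some $x_i\in A_i$,

$$|q(z,x)-q(z,x_i)|\le\varepsilon\qquad(z\in I_j,\ x\in A_i).$$

Choose smooth cutoffs $\chi_i$, equal to 1 on $B_i$, with disjoint compact supports in $\xi(\Omega_{j-1})$. Choose $N\ge2$, larger than every earlier index, such that $\sum_{t\ge N}2t^{-2}<|\Omega_{j-1}|/4$.

**Step 2: coefficients.** Runge's theorem states that a function holomorphic near a compact subset of $\mathbb C$ with connected complement is a uniform limit of polynomials on that set.

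Fix $1<\varrho<\min I_j$ and $\eta>0$. First approximate $z^{-N}q(z,x_i)$ on $I_j$ by a polynomial, using the Weierstrass theorem. Then apply Runge's theorem on $\{|z|\le\varrho\}\cup I_j$ to the function equal to that polynomial near $I_j$ and to zero near the disc. We obtain a polynomial $P_i$ with

$$|P_i|\le\eta\ \text{ on }\{|z|\le\varrho\},\qquad |z^NP_i(z)-q(z,x_i)|\le\varepsilon\ \text{ on }I_j.$$

Replacing $P_i(z)$ by $\frac12(P_i(z)+\overline{P_i(\bar z)})$ makes its coefficients real and preserves both bounds.

Write $z^NP_i(z)=\sum_{t\ge N}a_{i,t}z^t$ and set $b_t=\sum_ia_{i,t}\chi_i$. Cauchy's estimate gives $|a_{i,t}|\le\eta\varrho^{N-t}$. The cutoffs, $N$ and $\varrho$ were fixed before $\eta$, and $\sup_tt^{j+2}\varrho^{-t}<\infty$. So for small enough $\eta$,

$$\|b_t\|_{C^j}\le\varepsilon t^{-j-2}. \tag{9}$$

**Step 3: the set $O_j$.** Remove from $\bigcup_iA_i$ all $x$ such that $L^tx\in[-t^{-2},t^{-2}]$ modulo 1 for some index $t$ of this stage. Multiplication by $L$ preserves Lebesgue measure on $\mathbb T$, so more than half of $\Omega_{j-1}$ remains. What remains is a symmetric finite union of intervals. Choose a simple set $O_j$ of measure $2^{-j}$ inside it.

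For $x\in O_j\cap A_i$, all the new factors $\sigma_t'(L^tx)$ equal 1. Summing over the indices of this stage,

$$\partial_x\big(W_z^{(j)}-W_z^{(j-1)}\big)(x)=z^NP_i(z)+\sum_t(z/L)^tb_t'(\xi(x))\,\xi'(x)\,\sigma_t(L^tx).$$

By (9), the last sum is at most $\frac\pi2\varepsilon\sum_{t\ge2}t^{-3}\le\varepsilon$ in absolute value. Adding the errors from Steps 1 and 2 gives (8).

**Step 4: the limit.** The open set $O=\bigcup_jO_j$ has measure 1. Each stage is finite, so (9) gives (i). Functions from stages after $j$ vanish on the open set $\xi(O_j)$. This gives (ii), and shows that $W_z=W_z^{(j)}$ on $O_j$.

Fix $z\in(1,Z)$. For all large $j$ we have $z\in I_j$, and then (7) and (8) give

$$|g_{j+1}(z)-g_j(z)|=\Big|g_j(z)-2^j\int_{O_j}W_z'\Big|\le2^{-j}.$$

So the sequence $g_j(z)$ is bounded. By (8), $W_z'$ is bounded on $O_j$ uniformly for large $j$. On each of the finitely many other $O_j$, it agrees with a smooth function on $\mathbb T$. Thus it is bounded on $O$. Finally, by (7),

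$$g(z)-\sum_{i<j}\int_{O_i}W_z'=2^{1-j}g_j(z)\longrightarrow0.$$

This proves (iii). ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

Put $z=\kappa L$ and $Z=\bar fL$, so that $\gamma\in(\gamma_*,1)$ corresponds to $z\in(1,Z)$. Apply Lemma 4 to

$$g(z)=\frac{1-\lambda(z/Z)}{1-z/L}.$$

**The base system.** Let $\chi$ be smooth, with $\chi=0$ on $[0,\frac12]$, $\chi=1$ on $[\frac34,1]$ and $0\le\chi'\le5$. Define

$$F(x,y)=\Big(Lx,\ (1-\chi(y))\frac y{1+y}+\frac{\chi(y)}{2+\xi(x)}\Big),$$

$$r_0(x,y)=\sum_tb_t(1/y-t-1)\,\sigma_t(x),\qquad r_0(x,0)=0.$$

The summands of $r_0$ have disjoint supports. On the $t$-th support, each derivative of $1/y$ is bounded by a polynomial in $t$. By Lemma 4(i), $r_0$ is smooth, including at $y=0$.

Let $p_0$ be a smooth density that depends only on $y$ and is supported in $\frac34<y<1$. Let $p(\cdot|s)=p_0$.

The first row of the Jacobian is $(L,0)$. For $y\in[\frac12,\frac34]$, both $y/(1+y)$ and $1/(2+\xi)$ lie in $[\frac13,\frac49]$. It follows that the second component of $F$ satisfies $|\partial_y|\le1$ and $|\partial_x|\le\frac\pi2(\frac49)^2<1$ everywhere. The largest row sum is therefore $L$.

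**The value function.** A deterministic orbit from $(x_0,y_0)$ in the support of $p_0$ satisfies

$$x_t=L^tx_0,\qquad 1/y_t=t+1+\xi(x_0)\qquad(t\ge1).$$

On that support, $\sum_k\kappa^kr_0\circ F^k$ equals the series $W_z(x_0)$, which converges and is odd for every $\gamma$. Its $p_0$-average is zero, so the stochastic term of the Bellman equation vanishes and $V_0=\sum_k\kappa^kr_0\circ F^k$. Lemma 3 gives part 1.

**Regularity.** Let $\gamma>\gamma_*$. Since $\rho_0$ is proportional to $\sum_t\kappa^tF^t_*p_0$, almost every state is a point $(x_t,y_t)$ as above with $x_0\in O$. For $t=0$, Lemma 4 gives smoothness and a gradient bound directly. For $t\ge1$, near this state,

$$V_0(x,y)=\sum_{k\ge t}\kappa^{k-t}b_k(1/y-t-1)\,\sigma_k(L^{k-t}x).$$

By Lemma 4(ii), this is locally a finite sum, so it is smooth. Moreover,

$$|\partial_yV_0|\le\sum_k(k+2)^2\|b_k'\|_\infty<\infty.$$

Put $u_k=b_k(\xi(x_0))\sigma_k'(L^kx_0)$. By Lemma 4(i), $\sum_k|u_k|$ is bounded uniformly in $x_0$, and the finite sum $S=\sum_kz^ku_k$ differs from $W_z'(x_0)$ by a uniformly bounded amount. So $S$ is bounded on $O$. Since $z>1$,

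$$\partial_xV_0(x_t,y_t)=z^{-t}S-\sum_{k<t}z^{k-t}u_k$$

is bounded uniformly in $t$ and $x_0\in O$. The critic is therefore regular.

Lemma 3 now gives $D=(1-\kappa)g(z)=1-\lambda(\gamma)$, which proves part 2. ∎

**Proof of Corollary 1.** Take the base system with $\lambda\equiv0$, so that $D=1$. Run $m$ copies $s^1,\dots,s^m$, all resampled from $p_0$ at the same random times. The deterministic map of copy $i$ is $F(s^i-a_ie)+a_ie$. With $w=\nabla R-X$, use the reward

$$R(a)+\sum_iw_i(a)\,r_0(s^i-a_ie).$$

For $\mu_\theta\equiv\theta$,

$$V^\theta=\frac{R(\theta)}{1-\gamma}+\sum_iw_i(\theta)V_0(s^i-\theta_ie).$$

So the critic is regular and $J=R/(1-\gamma)$.

In (3), the terms containing $\nabla w_i$ integrate to zero, because $\int r_0\,d\rho_0=\int p_0V_0=0$. The computation of Appendix C, applied to each copy, gives $G=(\nabla R-Dw)/(1-\gamma)=X/(1-\gamma)$. ∎

## Appendix F. Proof of Theorem 3

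Here $\kappa=\gamma/2$. Choose integers $M\ge4/\gamma_0$ and $d>3^M$, so that $d\kappa>1$. Let $\Phi$ be a staircase map of degree $d$ with $\Phi'\le d+1$, and let $\phi,h_k,h$ be as in Lemma 2.

**Polynomials.** For $t\ge1$, define

$$\pi_t(\kappa)=\sum_{i=t}^{Mt}\binom{Mt}{i}\kappa^i(1-\kappa)^{Mt-i},\qquad a_t(\kappa)=\frac{\pi_t(\kappa)}{(d\kappa)^t}=\sum_{k=0}^{Mt}a_{t,k}\kappa^k.$$

Then $\sum_k|a_{t,k}|\le(3^M/d)^t$. The binomial mean $Mt\kappa$ is at least $2t$, so the Chernoff bound gives $0\le1-\pi_t(\kappa)\le e^{-t/4}$.

**The base system.** Let $\tau:[-1,1]\to[-1,1]$ be smooth, with $\tau'>0$ and $\tau(y)=y/(1+y)$ on $[-\frac13,1]$. Put $F(x,y)=(\Phi(x),\tau(y))$ and $p_0=\frac12$.

Choose $\beta,\tilde\beta\in C_c^\infty((0,1))$ with $\beta\ge0$, $\int\tilde\beta=0$ and $\int\beta\tilde\beta=1$. Functions of $1/y$ are extended by zero at $y=0$. Define

$$r_0=\beta(1/y+4),\qquad v(y)=\sum_{k\ge0}\kappa^k\beta(1/y+4+k),\qquad \psi_k(y)=y^{-2}\tilde\beta(1/y+4+k).$$

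The map $\tau$ preserves $[-1,-\frac13]$, and adds 1 to $1/y$ at all other nonzero points. Hence the smooth function $v$ satisfies $v=r_0+\kappa v\circ\tau$. Substitution gives $\int\psi_k=0$ and $\int\psi_kv=\kappa^k$. Let

$$p(x',y'|x,y)=\frac12+\varepsilon\phi(x)\sum_{t\ge1}\beta(1/y-t)\sum_ka_{t,k}\psi_k(y').$$

The coefficients decay exponentially in $t$, while each derivative of the other factors grows polynomially. So $p$ is a smooth density, and $p\ge\frac14$ for small $\varepsilon>0$. None of $F,p,p_0,r_0$ depends on $\gamma$.

**The value function.** The odd functions $w_t=\sum_{k\ge0}\kappa^ka_{t+k}(\kappa)\,\phi\circ\Phi^k$ satisfy $w_t=a_t\phi+\kappa w_{t+1}\circ\Phi$. Substituting into the Bellman equation $V_0=r_0+\kappa V_0\circ F+\kappa\int pV_0$ verifies that

$$V_0(x,y)=\frac{\kappa\int v}{2(1-\gamma)}+v(y)+\varepsilon\kappa\sum_{t\ge1}\beta(1/y-t)\,w_t(x).$$

By (4),

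$$w_t=d(d\kappa)^{-t}\Big[h-x-\sum_{k\ge0}(1-\pi_{t+k})(h_{k+1}-h_k)\Big].$$

We have $|h_k'|\le(1+1/d)^k$ and $e^{-1/4}(1+1/d)<1$. The last series therefore converges in $C^1(\mathbb T)$, with norm bounded uniformly in $t$.

By Lemma 2 and $d\kappa>1$, the function $V_0$ is $C^1$ with bounded gradient on an open set of full measure. Since $F$ is a local diffeomorphism, $\rho_0$ is absolutely continuous, so the critic is regular. The same formula gives

$$\int_{\mathbb T}w_t'=-d(d\kappa)^{-t}.$$

**The sign.** The density $\nu$ of Lemma 3 is independent of $x$, and $\nu\ge\gamma/(8(1-\gamma))$. Every $t$ contributes negatively to $D$. Keeping only $t=1$ gives

$$D\le-\frac{\varepsilon\gamma_0}8\int_0^1\beta(1/y-1)\,dy=:-D_0<0.$$

Multiply $r_0$ by $-2/D_0$. This multiplies $V_0$ and $D$ by the same constant, so $D\ge2$ for all $\gamma\in[\gamma_0,1)$. Lemma 3 with $R(a)=a$ completes the proof. ∎
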